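# Regular Simplex Symmetry Breaking of Equal-Weight Gaussian Mixtures: Isotropic Gaussian Targets and at Most $d+1$ Components

Claude

*Autonomous unpublished manuscript*

**When an equal-weight mixture of $h$ spherical Gaussians with a common fixed variance is fitted to a Gaussian target, low-order expansions at the critical temperature do not decide how the components separate. This article determines the global maximum of the expected log-likelihood at every temperature, for an isotropic Gaussian target in dimension $d\ge h-1$. Below the critical temperature the centers form a regular simplex, whose size is fixed by one scalar equation. No constraint is placed on the norms of the centers or on the masses of the clusters. The proof rests on a sharp strengthening of the logarithmic Sobolev inequality for soft partitions. If also $d\ge2$, the generalization bias for $P$ samples is of order $1/P$ above the critical temperature and of order $1/\sqrt P$ at every positive temperature below it.**

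## 1 Introduction

A Gaussian mixture whose components share a fixed variance changes its structure as that variance, the temperature, is lowered. At high temperature all centers coincide, and at a critical temperature they separate (Rose, Gurewitz, & Fox, 1990). Criteria for generalization such as the NIC (Murata, Yoshizawa, & Amari, 1994) are evaluated at the maximum likelihood (ML) solution of the expected likelihood. To understand generalization below the critical temperature, one must therefore find this solution.

Akaho and Kappen (2000) studied the question near the first symmetry breaking point (SBP), for symmetric targets on the line. For a Gaussian target, whose fourth cumulant vanishes, their expansion fixes the variance of the centers and leaves their arrangement undetermined. They predicted an $h$-way breaking, with all $h$ components separating at once. They did not observe it numerically, and they left the generalization bias of this case without an analytical treatment.

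We show that the breaking is $h$-way for an isotropic Gaussian target in dimension $d\ge h-1$. For equal mixing weights, the ML solution is a regular simplex at every temperature below the critical one.

The closest earlier results concern zero temperature or centers of equal norm. At zero temperature the problem becomes optimal quantization, where optimality of the simplex is known as Tarpey's conjecture. The two-point case is classical (Flury, 1990), and Gou and Long (2026) settled the three-point case. The simplex is also known to be a fixed point of Lloyd's algorithm (Assylbekov, Legg, & Pak, 2025). Mulgund (2026) proved the weak simplex conjecture, which covers quantizers whose points have equal norms. His proof uses a Gaussian product inequality of the type developed by Nakamura and Tsuji (2025). Our argument does not use that inequality. It allows arbitrary norms and applies at all temperatures.

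In section 2, we define the model and introduce soft partitions. In section 3, we state the main result and the two inequalities behind it. In section 4, we derive the generalization bias on both sides of the SBP. Complete proofs are in the appendixes.

## 2 Radial Basis Boltzmann Machines and Soft Partitions

The radial basis Boltzmann machine (Rose et al., 1990; Kappen, 1995) with centers $W=(\boldsymbol w_1,\dots,\boldsymbol w_h)$ in $\mathbb R^d$ and inverse temperature $\beta>0$ is

$$p(\boldsymbol x\mid W;\beta)=\frac1h\sum_{i=1}^h\Big(\frac\beta\pi\Big)^{d/2}\exp(-\beta\|\boldsymbol x-\boldsymbol w_i\|^2).\tag{2.1}$$

Let $R_{\exp}(W)$ be the expectation of $\log p(\boldsymbol x\mid W;\beta)$ under the target distribution. An ML solution is a global maximizer of $R_{\exp}$.

**Assumption.** *The target distribution is $\mathcal N(0,\sigma^2I_d)$, and $2\le h\le d+1$.*

Put $\beta_c=1/(2\sigma^2)$, $T=\beta_c/\beta$, and $a_i=\boldsymbol w_i/(\sigma T)$. Write $\Lambda(m)=\log\sum_ie^{m_i}$, and let $Z$ be a standard Gaussian vector of the appropriate dimension. Then

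$$R_{\exp}(W)=\frac d2\log\frac\beta\pi-\beta\sigma^2d-\log h+F(a),\qquad F(a)=\mathbb E\,\Lambda\Big(\big(a_i\cdot Z-\tfrac T2\|a_i\|^2\big)_{i\le h}\Big).\tag{2.2}$$

Let $\Delta$ be the set of probability vectors in $\mathbb R^h$ with positive entries, and let $\mu^\circ$ be the uniform one. For $\mu\in\Delta$ define

$$H(\mu)=-\sum_i\mu_i\log\mu_i,\qquad C(\mu)=\operatorname{diag}\mu-\mu\mu^{\mathsf T}=\sum_{i<j}\mu_i\mu_j(e_i-e_j)(e_i-e_j)^{\mathsf T}.$$

Let $V\subset\mathbb R^h$ be the subspace of vectors with zero sum. Let $\mathcal S$ be the space of symmetric $h\times h$ matrices with zero row sums, and $\mathcal S_+$ its positive semidefinite cone. We write $A:B=\operatorname{tr}(AB)$. For $G\in\mathcal S_+$ set

$$f_G(m)=\mathbb E\,\Lambda(m+G^{1/2}Z),\qquad N(G,\mu)=\min_{m\in V}\{f_G(m)-\mu\cdot m\}.\tag{2.3}$$

The Hessian of $f_G$ is positive definite on $V$, and $f_G(m)\ge\max_im_i$. Hence the minimizer exists and is unique, and $\nabla f_G$ is a diffeomorphism from $V$ onto $\Delta$. Note that $N(0,\mu)=H(\mu)$.

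A *soft partition* is a $C^1$ map $\rho:\mathbb R^n\to\Delta$, for any $n$. Its *masses* are $\mathbb E\rho(Z)$, its *overlap matrix* is $\mathbb E\,C(\rho(Z))$, and its *energy* is

$$\mathcal E(\rho)=\mathbb E\Big[\frac12\sum_i\frac{\|\nabla\rho_i\|^2}{\rho_i}+H(\rho)\Big].\tag{2.4}$$

The posterior probabilities of model 2.1 form a soft partition. Its masses need not be equal, although the mixing weights are.

## 3 Symmetry Breaking for a Gaussian Target

**3.1 The ML Solution.** The following is our main result.

**Proposition 1.** *Under the assumption, the ML solutions are as follows.*

1. *If $\beta\le\beta_c$, the only ML solution is $\boldsymbol w_1=\dots=\boldsymbol w_h=0$.*

2. *If $\beta>\beta_c$, the ML solutions are exactly the regular simplices centered at the origin with*

$$\|\boldsymbol w_i\|^2=\frac{h-1}h\,\sigma^2T^2v,\tag{3.1}$$

*where $v$ is the unique positive solution of*

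$$\mathbb E\,\frac{\sum_{i=1}^he^{2\sqrt vZ_i}}{\big(\sum_{i=1}^he^{\sqrt vZ_i}\big)^2}=1-\frac{h-1}h\,T.\tag{3.2}$$

*As $\beta\downarrow\beta_c$, we have $\|\boldsymbol w_i\|^2\sim2(h-1)\sigma^4(\beta-\beta_c)$.*

The proof is given in appendix A. The model thus has a single, continuous transition, at which the number of distinct components goes from $1$ to $h$. The variance of the centers in each direction of their span is $\|\boldsymbol w_i\|^2/(h-1)$, so the last statement agrees with equation 3.3 of Akaho and Kappen (2000).

The result extends to a Gaussian target with covariance $\Sigma$ whose largest eigenvalue $\sigma^2$ has multiplicity at least $h-1$. Put $a_i=2\beta\Sigma^{1/2}\boldsymbol w_i$. Then $\beta\|\boldsymbol w_i\|^2\ge T\|a_i\|^2/2$, with equality exactly on the top eigenspace. The ML solutions are therefore those of proposition 1 inside that eigenspace.

Letting the temperature tend to zero gives the optimality of the simplex as a quantizer.

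**Corollary.** *Under the assumption, let $M_h=\mathbb E\max_{i\le h}Z_i$. Every $W$ satisfies*

$$\mathbb E\min_i\|\boldsymbol x-\boldsymbol w_i\|^2\ge\sigma^2\Big(d-\frac h{h-1}M_h^2\Big),$$

*and a centered regular simplex attains equality.*

**3.2 Fixed Cluster Masses.** We first treat the positions of the centers with the masses held fixed.

**Proposition 2.** *Let $h\ge2$ and $\mu\in\Delta$.*

1. *$N(G,\mu)$ is strictly concave in $G\in\mathcal S_+$.*

2. *For every $G\in\mathcal S_+$ and every soft partition $\rho$ with masses $\mu$,*

$$N(G,\mu)\le\mathcal E(\rho)+\tfrac12\,G:\mathbb E\,C(\rho).\tag{3.3}$$

*Equality holds for $\rho_{G,\mu}(z)=\nabla\Lambda(m+G^{1/2}z)$, where $m$ is the minimizer in equation 2.3.*

The proof is given in appendix B. For $G=0$, inequality 3.3 is the logarithmic Sobolev inequality of Gross (1975), summed over the functions $\rho_i$. For general $G$, it gives a sharp lower bound on the total deficit in that inequality when the overlaps are small. It may be viewed as a positive-temperature counterpart of the Gaussian multi-bubble theorem (Milman & Neeman, 2022).

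Two ingredients of the proof have precedents. The positivity behind part 1 is a strict form of a special case of the matrix-valued Prékopa theorem (Raufi, 2013; Cordero-Erausquelin, 2019), and we prove it directly. The heat flow interpolation for part 2 is modeled on proofs of Gaussian isoperimetry (Bakry & Ledoux, 1996; Barthe & Maurey, 2000).

**3.3 Unequal Cluster Masses.** Define

$$\Psi(G,\mu)=N(G,\mu)-\tfrac T2\,G:C(\mu),\qquad\Phi(\mu)=\max_{G\in\mathcal S_+}\Psi(G,\mu).\tag{3.4}$$

We have $N(G,\mu)\le\log h+\sqrt{\operatorname{tr}G}$ and $G:C(\mu)\ge(\min_i\mu_i)\operatorname{tr}G$. The maximizer therefore exists and is locally bounded in $\mu$, so $\Phi$ is continuous on $\Delta$. The maximizer is unique by proposition 2.

**Proposition 3.** *Let $h\ge2$, $T>0$, and $\mu\in\Delta$. If $\bar\mu$ is obtained by replacing two unequal entries of $\mu$ by their average, then $\Phi(\mu)<\Phi(\bar\mu)$.*

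The proof is given in appendix C, and its idea is as follows. By inequality 3.3, $\Phi(\mu)$ is at most the energy of any soft partition that has masses $\mu$ and overlap matrix at most $TC(\mu)$. We take the optimal partition for $\bar\mu$, merge the two equal clusters, and divide their union again in the required proportion. This can be done so that the overlap bound is preserved and the energy decreases. The new partition need not be the posterior of a mixture, which is why inequality 3.3 is needed for arbitrary $\rho$.

## 4 Generalization Bias

Let $R_{\rm emp}^{(P)}(W)$ be the average of $\log p(\boldsymbol x_n\mid W;\beta)$ over $P$ independent training samples, and let $W^{(P)}$ be a measurable choice of its global maximizer. The mean generalization bias is

$$B_P(\beta)=\mathbb E\big[R_{\rm emp}^{(P)}(W^{(P)})-R_{\exp}(W^{(P)})\big].\tag{4.1}$$

In this section $\beta$, $h$, and $d$ are fixed, and $P\to\infty$.

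**4.1 Above the SBP.** Here the value of the NIC computed by Akaho and Kappen (2000) gives the true bias.

**Proposition 4.** *Under the assumption, if $\beta<\beta_c$, then $B_P(\beta)=2\beta\sigma^2d/P+O(P^{-2})$.*

**4.2 Below the SBP.** Let $\mathcal M$ be the set of ML solutions and $R^*$ the maximum of $R_{\exp}$. Let $\xi(W)$ be the centered Gaussian process with the same covariance as $\log p(\boldsymbol x\mid W;\beta)$ under the target.

**Proposition 5.** *Under the assumption, if $d\ge2$ and $\beta>\beta_c$, then*

$$\lim_{P\to\infty}\sqrt P\,B_P(\beta)=\mathbb E\max_{W\in\mathcal M}\xi(W)\in(0,\infty),\tag{4.2}$$

*while $R^*-\mathbb E\,R_{\exp}(W^{(P)})=o(P^{-1/2})$.*

Both propositions are proved in appendix D. Limits of the form 4.2 are familiar for problems with several optimizers (Shapiro, 1991). Proposition 1 identifies the set over which the maximum is taken.

Intuitively, the training set selects the orientation of the simplex. This choice improves the training likelihood by order $1/\sqrt P$ and has no effect on the true likelihood. No correction of order $1/P$, such as the NIC, can account for it.

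## 5 Conclusion

For an isotropic Gaussian target and at most $d+1$ equally weighted components, we have found the ML solution at every temperature. The symmetry breaks once, into a regular simplex. For $d\ge2$, the freedom to rotate this simplex changes the order of the generalization bias throughout the low-temperature phase.

We have not treated learned mixing weights, local maxima of the likelihood, or the bias exactly at $\beta_c$. Nor do we identify the ML solution when $d<h-1$, a range that includes the one-dimensional problem with three or more components. In that range, appendix A shows only that the simplex value of $F$ is a strict upper bound for $\beta>\beta_c$.

## Appendix A: Proof of Proposition 1

We use propositions 2 and 3, whose proofs do not depend on this appendix.

Starting from any $\mu\in\Delta$, repeatedly average the largest and smallest entries. Each step lowers $\sum_i\mu_i^2$ by half the squared difference of these entries, so the sequence converges to $\mu^\circ$. Proposition 3 and the continuity of $\Phi$ give

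$$\Phi(\mu)<\Phi(\mu^\circ)\qquad(\mu\ne\mu^\circ).\tag{A.1}$$

Let $\Pi$ be the orthogonal projection onto $V$. The unique maximizer of $\Psi(\cdot,\mu^\circ)$ is invariant under permutations, so it equals $v\Pi$ for some $v\ge0$.

Take any $a_1,\dots,a_h$, with Gram matrix $\Gamma$. Put $G=\Pi\Gamma\Pi$, $m_i=-T\|a_i\|^2/2$, and $\mu=\nabla f_G(m)$. Adding a constant to all arguments of $\Lambda$ adds the same constant to its value. Hence $F(a)=f_G(m)=N(G,\mu)+\mu\cdot m$. Also, $G:C(\mu)=\sum_i\mu_i\|a_i\|^2-\|\sum_i\mu_ia_i\|^2$. It follows that

$$F(a)=\Psi(G,\mu)-\frac T2\Big\|\sum_i\mu_ia_i\Big\|^2\le\Phi(\mu)\le\Phi(\mu^\circ).\tag{A.2}$$

Equality forces $\mu=\mu^\circ$, $G=v\Pi$, and $\sum_ia_i=0$, which together mean $\Gamma=v\Pi$. Conversely, $\Gamma=v\Pi$ gives $\mu=\mu^\circ$ by symmetry, and hence equality. For $v>0$, this is the Gram matrix of a centered regular simplex. It can be realized in $\mathbb R^d$ exactly when $d\ge h-1$.

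It remains to find $v$. It maximizes

$$n(v)-\frac{T(h-1)}{2h}\,v,\qquad n(v)=N(v\Pi,\mu^\circ)=\mathbb E\,\Lambda(\sqrt vZ).\tag{A.3}$$

The function $n$ is strictly concave, and $2n'(v)$ equals one minus the left side of equation 3.2. Thus $2n'$ decreases strictly from $(h-1)/h$ to $0$. So $v=0$ if $T\ge1$, and $v$ is the unique solution of equation 3.2 if $T<1$. Equations B.1 and B.2 below give $n''(0)=-(h-1)/(2h^2)$. Hence $v\sim h(1-T)$ as $T\uparrow1$, which proves the last statement. ∎

*Proof of the corollary.* Take $\sigma=1$. Since $\max_im_i\le\Lambda(m)\le\max_im_i+\log h$, equations A.2 and A.3 give

$$\mathbb E\max_i\big(\boldsymbol w_i\cdot Z-\tfrac12\|\boldsymbol w_i\|^2\big)\le TF(W/T)\le T\log h+\max_{r\ge0}\Big\{rM_h-\frac{h-1}{2h}r^2\Big\}.$$

The last maximum equals $hM_h^2/(2(h-1))$. Letting $T\to0$ proves the bound. The simplex with Gram matrix $r^2\Pi$, for the maximizing $r$, attains it. ∎

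## Appendix B: Proof of Proposition 2

Write $f_k$ for the tensor of $k$th derivatives of $f_G$. For $k\ge2$ these are bounded symmetric tensors on $V$. Put $L=f_2$, with its inverse taken on $V$. Contraction is denoted by an argument: for $A\in\mathcal S$ and $b\in V$, $f_3(A)$ is a vector, while $f_3(b)$ and $f_4(A)$ are matrices. Define

$$b_A=L^{-1}f_3(A),\qquad\Theta(A)=f_3(b_A)-f_4(A),$$

$$\Theta(A,B)=\Theta(A):B=b_A\cdot Lb_B-f_4(A,B).$$

Along a segment $G+\varepsilon A$ in $\mathcal S_+$, the heat equation reads $\partial_\varepsilon f=\frac12A:f_2$. The minimizer in equation 2.3 therefore moves with velocity $-b_A/2$, and

$$\frac{dN}{d\varepsilon}=\frac12A:L,\qquad\frac{d^2N}{d\varepsilon^2}=-\frac14\Theta(A,A).\tag{B.1}$$

**B.1 Strict Concavity.** Part 1 follows from equation B.1 and the next lemma.

**Lemma 1.** *For all $G\in\mathcal S_+$, $m\in V$, and nonzero $A\in\mathcal S$, we have $\Theta(A,A)>0$.*

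*Proof.* First let $G=0$. Put $r=\nabla\Lambda(m)$, draw an index $i$ with probabilities $r$, and let $Y=e_i-r$. The tensors $f_k$, $k\ge2$, are the cumulants of $Y$. Every centered function of $i$ is linear in $Y$, so $Y\cdot AY-\mathbb E[Y\cdot AY]=b\cdot Y$ for some $b\in V$. Then $f_3(A)=Lb$ and

$$f_4(A,A)=\operatorname{Var}(Y\cdot AY)-2\operatorname{tr}(ALAL)=b\cdot Lb-2\operatorname{tr}(ALAL).$$

Consequently

$$\Theta(A,A)=2\operatorname{tr}(ALAL)>0\qquad\text{when }G=0.\tag{B.2}$$

For general $G$, form $\Theta$ from $f_{tG}$, $0\le t\le1$. Each $f_k$ is annihilated by $\partial_t-\frac12G:\nabla^2$. The second differential of $(g,L)\mapsto g\cdot L^{-1}g$ in the direction $(g',L')$ is

$$2(g'-L'b)\cdot L^{-1}(g'-L'b),\qquad b=L^{-1}g.$$

For $g=f_3(A)$ and differentiation along a vector $e$, we have $g'-L'b=-\Theta(A)e$. Hence

$$\big(\partial_t-\tfrac12G:\nabla^2\big)\Theta(A,A)=-\operatorname{tr}\big(\Theta(A)L^{-1}\Theta(A)G\big)=-\Theta(A,\mathcal KA),\tag{B.3}$$

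where $\mathcal KA$ is the symmetric part of $L^{-1}\Theta(A)G$.

We claim that the linear map $\mathcal K$ on $\mathcal S$ is bounded uniformly in $(t,m)$. Write

$$L=\sum_{i<j}o_{ij}(e_i-e_j)(e_i-e_j)^{\mathsf T},\qquad o_{ij}=\mathbb E[r_ir_j]>0,$$

where now $r=\nabla\Lambda(m+\sqrt t\,G^{1/2}Z)$. Every derivative of $r_ir_j$ is $r_ir_j$ times a bounded function. So $f_3$ and $f_4$, contracted with unit vectors in all slots but one, are combinations of the vectors $o_{ij}(e_i-e_j)$ with bounded coefficients.

Suppose that $y\in V$ and $Ly=o_{ij}(e_i-e_j)$. Each $y_k$ with $k\ne i,j$ is a weighted average of the other entries, so all entries lie between $y_i$ and $y_j$. Moreover,

$$o_{ij}(y_i-y_j)^2\le y\cdot Ly=o_{ij}(y_i-y_j).$$

Thus $\max_k|y_k|\le1$. This bounds $b_A$ and then $L^{-1}\Theta(A)$, proving the claim.

Let $m_t$ be a Brownian motion with covariance $G$ started at $m$. Solve

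$$\dot A_t=-\tfrac12\mathcal K(1-t,m_t)A_t,\qquad A_0=A.$$

The solution is bounded and never zero. By equation B.3 and Itô's formula, $\Theta(A_t,A_t)$ evaluated at $(1-t,m_t)$ is a bounded martingale. Its final value is positive by equation B.2, so its initial value is positive. ∎

**B.2 The Inequality.** We may assume $\mathcal E(\rho)<\infty$. Replace $\rho$ by $(1-\varepsilon)\rho+\varepsilon\mu$, and then apply the Ornstein–Uhlenbeck semigroup for time $\varepsilon$. Both operations preserve the masses. By convexity of $\|g\|^2/r$ in $(g,r)$, neither increases the gradient term of the energy. The other terms in inequality 3.3 converge as $\varepsilon\to0$. We may therefore assume that $\rho$ takes values in a compact subset of $\Delta$ and has bounded derivatives of all orders.

Put $\rho(t,z)=\mathbb E\rho(z+\sqrt{1-t}\,Z)$, and define $\ell(t,z)\in V$ by

$$\nabla f_{(1-t)G}(\ell)=\rho(t,z).$$

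The function $\ell$ and its derivatives are bounded on $[0,1]\times\mathbb R^n$. From now on, $L$ and $\Theta$ are those of $f_{(1-t)G}$ at $\ell$. Let

$$S=\sum_k\partial_k\ell\,(\partial_k\ell)^{\mathsf T},\qquad\mathcal D=\partial_t+\tfrac12\sum_k\partial_k^2 .$$

If $g$ is any derivative of $f_{(1-t)G}$, the chain rule gives

$$\mathcal D[g(\ell)]=\nabla g\cdot\mathcal D\ell+\tfrac12(S-G):\nabla^2g.$$

Since $\mathcal D\rho=0$, we obtain

$$\mathcal D\ell=-\tfrac12b_{S-G},\qquad\mathcal DL=-\tfrac12\Theta(S-G).\tag{B.4}$$

The Hessian of $N$ in its second argument is $-L^{-1}$, and $\partial_k\rho=L\partial_k\ell$. With equation B.1, this gives

$$\mathcal D\,N((1-t)G,\rho)=-\tfrac12L:(G+S).\tag{B.5}$$

For $u=\partial_j\ell$ we have $\mathcal D(Lu)=\partial_j\mathcal D\rho=0$, so $L\mathcal Du=-(\mathcal DL)u-\sum_k(\partial_kL)\partial_ku$. Therefore

$$\mathcal D(u\cdot Lu)=\mathcal Du\cdot Lu+\sum_k\partial_ku\cdot\partial_k(Lu)=-u\cdot(\mathcal DL)u+\sum_k\partial_ku\cdot L\partial_ku.$$

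Sum over $j$ and use equations B.4 and B.5. The function

$$U(t,z)=N((1-t)G,\rho(t,z))+\tfrac t2\,L:(G+S)$$

then satisfies

$$\mathcal DU=\frac t2\sum_{j,k}\partial_j\partial_k\ell\cdot L\,\partial_j\partial_k\ell+\frac t4\,\Theta(S-G,S-G)\ge0\tag{B.6}$$

by lemma 1. Itô's formula yields $U(0,0)\le\mathbb E\,U(1,Z)$. Here $U(0,0)=N(G,\mu)$. At $t=1$ we have $N=H(\rho)$, $L=C(\rho)$, and $L:S=\sum_i\|\nabla\rho_i\|^2/\rho_i$. This proves inequality 3.3.

For $\rho=\rho_{G,\mu}$, Gaussian integration by parts gives

$$N(G,\mu)=\mathbb E\big[H(\rho)+\rho\cdot G^{1/2}Z\big]=\mathbb EH(\rho)+G:\mathbb E\,C(\rho).$$

Since $\mathcal E(\rho)=\mathbb EH(\rho)+\frac12G:\mathbb E\,C(\rho)$, equality holds. ∎

## Appendix C: Proof of Proposition 3

Relabel so that the two entries are $\mu_1>\mu_2$. Put $\delta=(\mu_1-\mu_2)/(\mu_1+\mu_2)$ and $b=(1+\delta)/2$.

Let $\bar G$ maximize $\Psi(\cdot,\bar\mu)$, and let $\bar\rho=\rho_{\bar G,\bar\mu}$. By equation B.1, the first-order conditions on the cone $\mathcal S_+$ are

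$$\mathbb E\,C(\bar\rho)\preceq TC(\bar\mu),\qquad\bar G:\mathbb E\,C(\bar\rho)=T\,\bar G:C(\bar\mu).\tag{C.1}$$

The equality case of proposition 2 then gives $\mathcal E(\bar\rho)=\Phi(\bar\mu)$. We shall construct a soft partition $\rho$ with masses $\mu$ such that

$$\mathbb E\,C(\rho)\preceq TC(\mu),\qquad\mathcal E(\rho)<\mathcal E(\bar\rho).\tag{C.2}$$

Inequality 3.3 then gives $\Psi(G,\mu)\le\mathcal E(\rho)<\Phi(\bar\mu)$ for all $G$, which proves the proposition.

**C.1 Dividing the Two Clusters Again.** By uniqueness, $\bar G$ and the corresponding $m$ are invariant under the exchange of labels 1 and 2. In particular, $e_1-e_2$ is an eigenvector of $\bar G^{1/2}$. Let $z$ be the coordinate along this vector and $z'$ the remaining coordinates. For some $s\ge0$ and some function $R(z')\ge0$,

$$\bar\rho_{1,2}=\omega\,\frac{1\pm\tau}2,\qquad\tau=\tanh sz,\qquad\omega=\frac{2\cosh sz}{2\cosh sz+R(z')}.$$

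Each other $\bar\rho_j$ is $1-\omega$ times a function of $z'$. The merged partition $\hat\rho=(\omega,\bar\rho_3,\dots,\bar\rho_h)$ is even in $z$.

Define the following scalar functions of $z$:

$$\lambda=\frac{\tau}{\sqrt{1-\delta^2+\delta^2\tau^2}},\qquad x=\delta\lambda,\qquad\nu=\frac{b(1+\lambda)}{1+x}.$$

Direct computation gives

$$1-\nu=\frac{(1-b)(1-\lambda)}{1+x},\qquad\frac{1-\lambda^2}{1-x^2}=1-\tau^2,\qquad\frac{(\partial_z\nu)^2}{\nu(1-\nu)}=s^2(1-\tau^2)(1-x)^2.\tag{C.3}$$

Let $\varphi$ be the standard normal density. Since $x$ is odd and $|x|<1$, the function $(1+x)\varphi$ is a positive probability density. Let $\zeta$ be the smooth increasing map that transports $\varphi$ to it. Define

$$\rho(z',\tilde z)=\big(\omega\nu,\ \omega(1-\nu),\ \bar\rho_3,\dots,\bar\rho_h\big)\quad\text{evaluated at }(z',\zeta(\tilde z)).$$

With $\delta=0$, this construction returns $\bar\rho$.

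For standard normal $\tilde z$, the variable $|\zeta|$ has the same law as $|\tilde z|$. So the law of the merged partition is unchanged. Given $|\zeta|=z$, the two signs have probabilities $(1\pm x(z))/2$. Equation C.3 therefore gives

$$\mathbb E\big[\nu\bigm||\zeta|\big]=b,\qquad\mathbb E\big[\nu(1-\nu)\bigm||\zeta|\big]=b(1-b)(1-\tau^2).\tag{C.4}$$

The first identity shows that $\rho$ has masses $\mu$.

**C.2 The Overlap and the Entropy.** For $g\in\mathbb R^h$, put $\hat g=(bg_1+(1-b)g_2,g_3,\dots,g_h)$. By equation C.4,

$$g\cdot\mathbb E\,C(\rho)\,g=\hat g\cdot\mathbb E\,C(\hat\rho)\,\hat g+b(1-b)(g_1-g_2)^2\,\mathbb E[\omega-\omega^2\tau^2],$$

$$g\cdot C(\mu)\,g=\hat g\cdot C(\mathbb E\hat\rho)\,\hat g+b(1-b)(g_1-g_2)^2\,\mathbb E\,\omega.$$

The quantities $\hat g$ and $g_1-g_2$ can be chosen independently. The first condition in C.2 is thus equivalent to the pair of conditions

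$$\mathbb E\,C(\hat\rho)\preceq TC(\mathbb E\hat\rho),\qquad\mathbb E[\omega-\omega^2\tau^2]\le T\,\mathbb E\,\omega.$$

These do not involve $b$, and they hold for $b=1/2$ by equation C.1.

Next let $\eta(c)$ be the entropy of $((1+c)/2,(1-c)/2)$, which is strictly decreasing on $[0,1]$. We have $H(\rho)=H(\hat\rho)+\omega H(\nu,1-\nu)$. Given $|\zeta|=z$, the value $\nu$ is the posterior probability of a bit with prior $b$, observed through a binary symmetric channel with error probability $(1-\lambda(z))/2$. Hence

$$\mathbb E\big[H(\nu,1-\nu)\bigm||\zeta|=z\big]=\eta(\lambda)+\eta(\delta)-\eta(\delta\lambda)<\eta(\tau),$$

because $\tau\le\lambda<1$. Therefore $\mathbb EH(\rho)<\mathbb EH(\bar\rho)$.

**C.3 The Gradient Term.** It remains to show that the gradient term of the energy does not increase. The sum $\sum_i\|\nabla\rho_i\|^2/\rho_i$ equals the corresponding sum for the merged partition plus $\omega\|\nabla\nu\|^2/(\nu(1-\nu))$. The derivatives in $z'$ contribute the same expectation for $\rho$ as for $\bar\rho$. If $s=0$ there is no other contribution, so assume $s>0$.

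Fix $z'$. For derivatives in $z$ we have $\omega'=s\tau\omega(1-\omega)$ and $\tau'=s(1-\tau^2)$. By equation C.3, the derivative in $\tilde z$ contributes

$$s\big[\omega\tau'(1-x)^2+\omega'\tau\big]\Big(\frac{d\zeta}{d\tilde z}\Big)^2,\qquad\frac{d\zeta}{d\tilde z}=\frac{\varphi(\tilde z)}{(1+x(\zeta))\,\varphi(\zeta)}.$$

Let $Q(z)=\int_z^\infty\varphi$, and define $I$ on $(0,1)$ by $I(Q(z))=\varphi(z)$. For $z\ge0$ set

$$y=\frac1{Q}\int_z^\infty x\varphi,\qquad J_\pm=\frac{I(Q\cdot(1\pm y))^2}{\varphi^2}.$$

The tails of $\zeta$ beyond $\pm z$ have probabilities $Q\cdot(1\pm y)$. So $\varphi(\tilde z)^2=J_\pm\varphi(z)^2$ when $\zeta=\pm z$. The expected contribution is therefore $2s\int_0^\infty(\omega\tau'\alpha_1+\omega'\tau\alpha_2)\varphi\,dz$, where

$$\alpha_1=\frac12\sum_\pm J_\pm\frac{(1\mp x)^2}{1\pm x},\qquad\alpha_2=\frac12\sum_\pm\frac{J_\pm}{1\pm x}.$$

For $\bar\rho$ the same formula holds with $\alpha_1=\alpha_2=1$. The next lemma thus completes the proof of C.2.

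**Lemma 2.** *Let $s>0$ and $0<\delta<1$. For every bounded, nonnegative, nondecreasing $C^1$ function $\omega$ on $[0,\infty)$,*

$$\int_0^\infty\big[\omega\tau'(\alpha_1-1)+\omega'\tau(\alpha_2-1)\big]\varphi\,dz\le0.\tag{C.5}$$

*Proof.* We bound the integrand by a total derivative. Put

$$r=Q/\varphi,\qquad\kappa=zr\in[0,1),\qquad\theta=(1-\kappa^2)/3,\qquad u=y^2.$$

*Step 1: elementary bounds.* On $[0,\infty)$, the function $x$ is increasing and concave, with $x(0)=0$. So $x(z)\le x(z_1)\le x(z)z_1/z$ for $z_1\ge z>0$. Integrating against $\varphi$, and differentiating the definition of $y$, we get

$$\kappa y\le x\le y<1,\qquad y'=(y-x)/r\ge0.\tag{C.6}$$

The function $2Q^2-(\varphi-zQ)(3\varphi-zQ)$ vanishes at infinity. Its derivative is

$$-2z(Q^2+zQ\varphi-\varphi^2)=-2zQ^2\operatorname{Var}(Z\mid Z>z)\le0.$$

The function is therefore nonnegative, which means $2r^2\ge(1-\kappa)(3-\kappa)$. It follows that

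$$r^2-(1-\kappa)^2\ge\tfrac12(1-\kappa^2),\qquad r\kappa'=r^2-\kappa(1-\kappa)\ge\tfrac32(1-\kappa)^2.\tag{C.7}$$

*Step 2: a bound on $J_\pm$.* We show that

$$J_\pm\le\bar J\pm2\kappa y,\qquad\bar J=1+(2\kappa-1)u-\theta u(1-u).\tag{C.8}$$

Fix $z$ and regard $y\in[0,1)$ as a free variable. We have $I'=Q^{-1}$, the inverse function of $Q$, and $I''=-1/I$. Hence $g(c)=I(c)^2/c$ satisfies

$$g''(c)=-\frac2c\Big[1-\big(I(c)/c-Q^{-1}(c)\big)^2\Big].$$

The quantity in parentheses is the mean excess of a standard normal variable over the level $Q^{-1}(c)$. It is positive and decreases with the level, its derivative being minus a conditional variance. For $c\le Q$ it is therefore at most $(1-\kappa)/r$.

Let $k(y)=g(Q\cdot(1-y))/g(Q)$. Then $k(0)=1$ and $k'(0)=1-2\kappa$. By equation C.7,

$$k''(y)\le-\frac{1-\kappa^2}{1-y}\le-(1-\kappa^2)(1+y).$$

Integrate twice and use $\frac12+\frac y6\ge\frac{1+y}3$. This gives $k(y)\le1+(1-2\kappa)y-\theta y^2(1+y)$. Since $J_-=(1-y)k(y)$, the bound on $J_-$ follows.

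For $J_+$, note that $(I^2)''=2(Q^{-1})^2-2$. Since $Q\le1/2$, the point $Q\cdot(1+y)$ is at least as close to $1/2$ as $Q\cdot(1-y)$ is. So $J_+-J_-$ is concave in $y$. It vanishes at $y=0$ with slope $4\kappa$. Hence $J_+\le J_-+4\kappa y$, which proves equation C.8.

*Step 3: two pointwise inequalities.* Define $\gamma=\max(\gamma_0,0)$, where

$$\gamma_0=\frac{3-4\kappa-\theta(1+3u)}2=\frac43-\frac u2-2\kappa+\frac{\kappa^2(1+3u)}6.$$

The last expression shows that

$$\gamma\le\frac43-\frac u2,\qquad\gamma\le(1-\kappa)^2+\frac{1-u}3.\tag{C.9}$$

We claim that

$$\alpha_1-1\le-\gamma\,\frac{u-3x^2+2ux^2}{1-x^2},\qquad\alpha_2-1\le-\gamma\,\frac{u-x^2}{1-x^2}.\tag{C.10}$$

By equations C.6 and C.8, it suffices to show that the following two polynomials in $x$ are nonpositive on $[\kappa y,y]$:

$$D_1(x)=\bar J(1+3x^2)-2\kappa xy(3+x^2)-1+x^2+\gamma(u-3x^2+2ux^2),$$

$$D_2(x)=\bar J-2\kappa xy-1+x^2+\gamma(u-x^2).$$

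The polynomial $D_2$ is convex if $\gamma\le1$ and decreasing on $x\ge0$ if $\gamma>1$. In either case its maximum is at an endpoint. By equation C.9,

$$D_2(y)=-\theta u(1-u)\le0,\qquad D_2(\kappa y)=u(1-\kappa^2)\Big[\gamma-\frac{1-\kappa}{1+\kappa}-\frac{1-u}3\Big]\le0.$$

The polynomial $D_1$ is convex on the interval. Indeed, $x\le y$, $\theta\le1/3$, and equation C.9 give

$$\tfrac12D_1''=3\bar J+1-6\kappa xy-\gamma(3-2u)\ge4-3u-u(1-u)-\Big(\frac43-\frac u2\Big)(3-2u)=\frac u6.$$

At the right endpoint, $D_1(y)=2u(1-u)(\gamma_0-\gamma)\le0$. At the left endpoint $x=\kappa y$, we have $\bar J\le1+x^2$, and so

$$D_1-D_2=x^2\big[3\bar J-4-2x^2-2\gamma(1-u)\big]\le x^2(x^2-1)\le0.$$

This proves equation C.10.

*Step 4: $\varphi\gamma/Q^2$ is nonincreasing in $z$.* The logarithmic derivative of $\varphi/Q^2$ is $(2-\kappa)/r$. The function $\gamma_0$ decreases in both $\kappa$ and $u$, and $u'\ge0$. By equation C.7, it suffices to check that

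$$\frac32(1-\kappa)^2\Big(2-\frac{\kappa(1+3u)}3\Big)-(2-\kappa)\gamma_0\ge0.$$

The left side equals

$$\frac{2-7\kappa+10\kappa^2-2\kappa^3}6+u(1-\kappa)(1-\kappa+\kappa^2).$$

This is at least $(2-7\kappa+8\kappa^2)/6$, which is positive.

*Step 5: integration.* Consider the locally Lipschitz function

$$K=\varphi\gamma\tau\,\frac{u-x^2}{1-x^2}=\frac{\tau}{1-x^2}\cdot\frac{\varphi\gamma}{Q^2}\cdot(Qy-Qx)(Qy+Qx).$$

Recall that $x$ is a function of $\tau$. Split $K'$ into the part due to $\tau$ and the part obtained with $\tau$ and $x$ held fixed.

The second part is nonpositive. Indeed, all factors are nonnegative, and $\varphi\gamma/Q^2$ is nonincreasing. With $x$ held fixed, $(Qy-Qx)'=0$ and $(Qy+Qx)'=-2x\varphi$.

For the first part, use $x^2/(1-x^2)=\delta^2\tau^2/(1-\delta^2)$. This gives

$$\tau\,\frac{u-x^2}{1-x^2}=u\tau-(1-u)\frac{\delta^2\tau^3}{1-\delta^2},$$

whose derivative in $\tau$ is $(u-3x^2+2ux^2)/(1-x^2)$. By equation C.10, almost everywhere,

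$$\varphi\tau'(\alpha_1-1)\le-K',\qquad\varphi\tau(\alpha_2-1)\le-K.$$

The integral in C.5 is therefore at most $-\int_0^\infty(\omega K)'\,dz$. This is zero, because $K$ vanishes at $0$ and at infinity. ∎

## Appendix D: Proof of Propositions 4 and 5

**D.1 Localization.** Projecting a center onto the convex hull of the samples increases the empirical likelihood, strictly so if the center moves. Hence $W^{(P)}$ exists and its centers lie in that hull. Both likelihoods at $W^{(P)}$ are then bounded in absolute value by a constant times $1+\max_n\|\boldsymbol x_n\|^2$. By the Cauchy–Schwarz inequality, an event of probability $O(P^{-k})$ for every $k$ contributes $O(P^{-2})$ to their expectations. We call such events negligible.

Let $\mathcal U$ be a bounded open neighborhood of $\mathcal M$, which is compact by proposition 1. We use the argument of Wald (1949) to show that $\{W^{(P)}\notin\mathcal U\}$ is negligible.

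Compactify the parameter space to $(\mathbb R^d\cup\{\infty\})^h$, where a center at infinity contributes zero to equation 2.1. Then $\log p$ is bounded above and continuous, with values in $[-\infty,\infty)$. We have $R_{\exp}<R^*$ outside $\mathcal U$. This includes the points at infinity, since returning a center to $\mathbb R^d$ strictly increases the density.

By monotone convergence and compactness, finitely many open sets $O$ cover the complement of $\mathcal U$, each with a constant $c$ such that

$$\mathbb E\max\Big\{\sup_{W\in O}\log p(\boldsymbol x\mid W;\beta),\,-c\Big\}<R^*.$$

These random variables are bounded, and the log-likelihood at a fixed point of $\mathcal M$ has all moments. Moment bounds for their sample means show that the event is negligible.

Put $\xi_P=\sqrt P\,(R_{\rm emp}^{(P)}-R_{\exp})$. On compact sets of $W$, the function $\log p$ and its derivatives grow at most polynomially in $\boldsymbol x$. By Sobolev embedding and the Marcinkiewicz–Zygmund inequality, the suprema of $\xi_P$ and its derivatives on such sets have all moments bounded uniformly in $P$. With the central limit theorem, this shows that $\xi_P$ converges weakly to the continuous process $\xi$ in the uniform norm on compact sets, and that expected maxima converge.

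**D.2 The Case $\beta<\beta_c$.** Here $\mathcal M=\{0\}$ and $T>1$. The quadratic part of $F$ at zero is

$$-\frac{T-1}{2h}\sum_i\|a_i\|^2-\frac12\Big\|\frac1h\sum_ia_i\Big\|^2,$$

which is negative definite. Take $\mathcal U$ to be a small ball. Outside a negligible event, $R_{\rm emp}^{(P)}$ is strictly concave on $\mathcal U$, and $\mathcal U$ contains both $W^{(P)}$ and the stationary point at which all centers equal the sample mean $\bar{\boldsymbol x}$. The two points then coincide. The mean bias of the latter is

$$\beta\,\mathbb E\Big[\sigma^2d+\|\bar{\boldsymbol x}\|^2-\frac1P\sum_n\|\boldsymbol x_n-\bar{\boldsymbol x}\|^2\Big]=\frac{2\beta\sigma^2d}P.$$

This proves proposition 4. ∎

**D.3 The Case $\beta>\beta_c$.** Outside a negligible event, the optimality of $W^{(P)}$ gives

$$\max_{\mathcal M}\xi_P+\sqrt P\,\big(R^*-R_{\exp}(W^{(P)})\big)\le\xi_P(W^{(P)})\le\sup_{\mathcal U}\xi_P.$$

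The second term on the left is nonnegative. Take expectations, let $P\to\infty$, and then shrink $\mathcal U$ to $\mathcal M$. This proves both limits in proposition 5.

Since $d\ge2$, the set $\mathcal M$ contains two simplices $W$ and $W'$ with different vertex sets. Their mixture densities differ, as their Fourier transforms show, so their log ratio is not constant. Therefore

$$\mathbb E\max_{\mathcal M}\xi\ge\tfrac12\,\mathbb E\,|\xi(W)-\xi(W')|>0.\qquad∎$$
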